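\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\id}{id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the classification of compact regular Pareto critical sets with more variables than objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Pareto critical set of a regular smooth unconstrained problem with $k$ objectives is a $(k-1)$-dimensional manifold with corners, whose faces are the Pareto critical sets of the subproblems. We determine which compact sets arise in this way whenever the number $n$ of variables exceeds $k$. They are exactly the stably parallelizable submanifolds with $k$ labelled faces, however these are knotted or linked in $\R^n$. The same holds for $n=k$ if the set does not separate $\R^n$, and without this assumption it fails for every $k\notin\{2,4,8\}$. For $n\geq\max\{k,3\}$ and non-separating sets with a nowhere vanishing normal field, we show that coercivity of the objectives imposes exactly one further condition: a signed count of vertices has to be one. In particular, every Seifert surface of a knot in $\R^3$ is the Pareto critical set of three coercive functions with one critical point each.
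\end{abstract}

\section{Introduction}

A multiobjective optimization problem (MOP) asks for the best compromises between functions $f_1,\dots,f_k:\R^n\to\R$. Gradient-based methods compute the \emph{Pareto critical set} $P$, which consists of the points where some convex combination of the gradients vanishes. Every subset $I$ of the objectives has its own Pareto critical set $P^I\subseteq P$. Gebken, Peitz and Dellnitz \cite{GPD} showed, under an invertibility assumption on the weighted Hessians, that these sets cover the edge of $P$, and they proposed to gain information on $P$ by solving subproblems. To judge this strategy, one has to know which families $(P^I)_I$ can occur at all. Do the sets obey further laws, besides being faces of one another?

The available results describe the set $P$ of a given problem. Following Smale \cite{Sm}, de Melo \cite{dM} proved that it is generically stratified, and Hillermeier \cite{Hi} obtained a manifold by adding the multipliers to the variables. Lovison and Pecci \cite{LP} discuss the hierarchy of strata for local Pareto sets. A global description is known for strongly convex problems with Jacobian of rank $k-1$, where $P$ is a curved simplex \cite{HHIKT}. The converse question, to find objectives for a given set, is the inverse problem of Gebken and Peitz \cite{GP}. Their method produces a Pareto critical set that contains given data, and in special cases such as ellipses they obtain equality. They point out that in general additional critical points appear, over which the method has no control.

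In this article we solve the exact inverse problem for compact sets and regular MOPs whenever $n>k$. Regularity (Definition~\ref{def:regular}) combines the rank conditions of Smale and Hillermeier. We call a compact $(k-1)$-dimensional submanifold $S\subseteq\R^n$ with $k$ labelled faces a \emph{hierarchy}. A regular MOP \emph{realizes} $S$ if $P=S$ and every $P^I$ is the corresponding intersection of faces. Our results are the following.
\begin{itemize}
\item Let $n\geq k$ and let $\R^n\setminus S$ be connected, which is automatic for $n>k$. Then $S$ can be realized if and only if it is stably parallelizable (Theorem~\ref{thm:A}). For $n=k\notin\{2,4,8\}$, connectedness cannot be dropped (Example~\ref{ex:sharp}).
\item Assume in addition that $n\geq3$ and that $S$ has a nowhere vanishing normal field. Then $S$ can be realized by coercive objectives if and only if it is stably parallelizable and has an orientation of degree one (Theorem~\ref{thm:B}). The normal field need not be assumed if $n\geq 2k-2$ or $n=k$.
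\end{itemize}
In both cases there is no restriction on knotting or linking. Coercivity is the harder case, since unwanted critical points can no longer be moved to infinity.

The closest results that we know of come from differential topology. Eliashberg \cite{El} and Saeki \cite{Sa} construct maps with a prescribed singular set. However, $P$ is only the part of the singular set where the multipliers have a common sign, and their theorems do not control these signs. Stable parallelizability of a critical locus is familiar from generating families \cite{Gi}, and such loci can be modified by surgery \cite{BST}. There the dependence on the parameter is arbitrary, whereas $\sum_i\alpha_if_i$ is linear in $\alpha$. Our tools in Section~\ref{sec:push} are versions, for manifolds with corners, of known $h$-principles on open manifolds \cite{Ph,Gr,EM,RS}. We prove them directly. The main additional ingredient is a staircase construction (Lemma~\ref{lem:stair}) that keeps the multipliers in the simplex.

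Section~\ref{sec:basics} contains the definitions and the necessary conditions. Section~\ref{sec:general} treats arbitrary objectives and Section~\ref{sec:coercive} coercive ones. The remaining cases are listed in Section~\ref{sec:conclusion}.

A small example shows the mechanism behind both constructions. Let $c_1,c_2,c_3\in\R^2$ span a triangle $D$ that contains the disc $|u|\leq2$, and consider on $\R^2\times\R$ the objectives
\[
f_i(u,y)=|u-c_i|^2+\eps g(u,y),\qquad g(u,y)=\int_0^y s\left((s-2)^2+(|u|^2-2)^2-1\right)ds .
\]
A point is Pareto critical if and only if $\partial_yg=0$ and $u+\frac\eps2\nabla_ug\in D$. For small $\eps>0$, the set $P$ is therefore the union of $D\times\{0\}$ and a torus. The subproblems with two objectives yield the three sides of the triangle and give no hint of the torus.

\section{Multiobjective optimization and manifolds with faces}\label{sec:basics}

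Throughout, $k\geq2$, $[k]=\{1,\dots,k\}$, and maps are $C^\infty$ unless stated otherwise. A statement holds \emph{near} a set if it holds on an open neighborhood of it.

\subsection{Regular problems}

Let $E=\{\alpha\in\R^k:\sum_i\alpha_i=1\}$, with a fixed orientation, and let $E_0$ be the parallel linear subspace. Let $\Delta\subseteq E$ be the simplex with vertices $e_1,\dots,e_k$, and $\Delta^I$ the face spanned by the $e_i$ with $i\in I$. For $f:\R^n\to\R^k$ put
\[
F(x,\alpha)=\sum_{i=1}^k\alpha_i\nabla f_i(x),\qquad \M=\{(x,\alpha)\in\R^n\times\Delta:F(x,\alpha)=0\}.
\]
For $\emptyset\neq I\subseteq[k]$, the Pareto critical set $P^I$ of the subproblem $(f_i)_{i\in I}$ is the projection of $\M\cap(\R^n\times\Delta^I)$ to $\R^n$, and $P=P^{[k]}$. By separation, $x\notin P$ if and only if there is a vector $\xi$ at $x$ with $df_i(\xi)>0$ for all $i$. We call $f$ \emph{coercive} if $f_i(x)\to\infty$ as $|x|\to\infty$ for all $i$.

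\begin{definition}\label{def:regular}
The problem $f$ is \emph{regular} if the following holds for all $(x,\alpha)\in\M$, with $I=\{i:\alpha_i>0\}$:
\begin{enumerate}
\item[(R1)] $\rk Df(x)=k-1$,
\item[(R2)] the restriction of $F$ to $\R^n\times\Delta^I$ has a surjective derivative at $(x,\alpha)$.
\end{enumerate}
\end{definition}

These notions are independent of coordinates, so they make sense on any manifold without boundary.

\begin{remark}
By the parametric transversality theorem, almost every linear perturbation of any $f$ satisfies (R2). For $n\geq2k-3$ the same is true of (R1), since the $k\times n$ matrices of rank at most $k-2$ have codimension $2(n-k+2)>n$ (cf.\ \cite{HHIKT}). Condition (R2) holds if $D_xF$ is invertible on all of $\M$, as assumed in parts of \cite{GPD}. In that case, however, a compact $\M$ is a covering of $\Delta$ and hence a disjoint union of simplices.
\end{remark}

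\subsection{Manifolds with faces}

\begin{definition}
A \emph{manifold with faces} is a manifold with corners $V$ with closed, possibly empty subsets $\partial_1V,\dots,\partial_kV$ of the following kind. For $p\in V$ and $J=J(p)=\{i:p\in\partial_iV\}$, there is a chart around $p$ onto an open subset of $\R^l\times\R^J_{\geq0}$ in which $\partial_iV=\{x_i=0\}$ for $i\in J$, and which meets no other $\partial_iV$. The sets on which $J(p)$ is constant are the \emph{strata}. A map $a:V\to\Delta$ is \emph{neat} if each $a_i$ vanishes exactly on $\partial_iV$ and $da_i\neq0$ there. A map to $\Delta\times\R$ is neat if its first component is.
\end{definition}

Neat maps can be patched by partitions of unity, and they exist if no point lies in all $k$ faces. We use two standard facts. Near a compact subset, a submanifold with corners lies in a submanifold without boundary of the same dimension (a \emph{thickening}), to which smooth functions extend. Moreover, an isotopy of a compact submanifold with corners extends to an ambient isotopy with compact support.

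\begin{definition}
A \emph{hierarchy} is a compact $(k-1)$-dimensional manifold with faces $S$, embedded in $\R^n$ or in another manifold without boundary. We put $S^I=\bigcap_{i\notin I}\partial_iS$ and $S^{[k]}=S$. A problem \emph{realizes} $S$ if it is regular and $P^I=S^I$ for all $\emptyset\neq I\subseteq[k]$.
\end{definition}

Isotopies of hierarchies are understood to carry the faces along. Since we may compose $f$ with a diffeomorphism, it always suffices to realize an isotopic copy of $S$.

The points of $S^{\{i\}}$ are the \emph{vertices of type $i$}. A neat map $a:S\to\Delta$ is a local diffeomorphism at each vertex, so an orientation of $S$ gives each vertex a sign. The \emph{degree} of $S$ is the sum of the signs of the vertices of type $i$. It equals the mapping degree of $a:(S,\partial S)\to(\Delta,\partial\Delta)$ and depends neither on $i$ nor on $a$. Recall also that $S$ is \emph{stably parallelizable} if $TS\oplus\R^r$ is trivial for some $r$. This implies orientability, and is equivalent to it in dimensions up to three.

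\begin{lemma}\label{lem:cont}
Let $Y$ be a manifold without boundary. Let $H_s$, $s\in[0,s_0]$, be a smooth family of sections of a vector bundle of rank $\dim Y$ over $Y\times\Delta$. Assume that each $H_s$ is transverse to zero on every $Y\times\Delta^I$, that all zeros lie in one compact set, and that each zero set is embedded by the projection to $Y$. Then the images, with the faces $\{\alpha_i=0\}$, are isotopic hierarchies.
\end{lemma}
\begin{proof}
Transversality implies that, at each point of the total zero set, the function $s$ and those $\alpha_i$ that vanish there have independent differentials. A partition of unity gives a vector field on this compact set that is tangent to all $\{\alpha_i=0\}$ and on which $ds=1$. Its flow is the isotopy.
\end{proof}

\begin{lemma}\label{lem:nec}
A regular problem on $\R^n$ with compact $P$ realizes a stably parallelizable hierarchy. If it is coercive, this hierarchy has an orientation of degree one.
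\end{lemma}
\begin{proof}
By (R2), $\M$ is a compact $(k-1)$-manifold with faces $\{\alpha_i=0\}$. By (R1), $Df(x)^\top$ is injective on $E_0$ for $x\in P$. So the projection $\M\to\R^n$ is an injective immersion, and it maps $\M^I$ onto $P^I$. The exact sequence
\[
0\longrightarrow T\M\longrightarrow\R^n\oplus E_0\overset{DF}{\longrightarrow}\R^n\longrightarrow0
\]
shows that $\M$ is stably parallelizable, and it orients $\M$. The vertices of type $1$ are the critical points of $f_1$, which are nondegenerate by (R2). Up to a global convention, their signs are those of $\det\nabla^2f_1$. For a coercive Morse function, these signs add up to the Euler characteristic of $\R^n$ \cite[\S5]{Mi}, which is one.
\end{proof}

\section{Prescribing the Pareto critical set}\label{sec:general}

We now turn to the converse of Lemma~\ref{lem:nec}. We first construct neat immersions, then turn them into objectives near $S$, and finally extend the objectives to $\R^n$.

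\subsection{Pushing a set off slits}\label{sec:push}

In this subsection $V$ is a manifold with faces with a Riemannian metric, $W\subseteq V$ is compact and $C\subseteq V$ is closed. We will use functions that jump along small discs, and move $W$ out of the way of these discs.

\begin{definition}
\begin{enumerate}[(a)]
\item $W$ is \emph{movable relative to $C$} if no connected component of a stratum of $V\setminus C$ is contained in $W$.
\item A \emph{push} is a finite composition of flow maps of vector fields that are tangent to all faces and have compact support in $V\setminus C$.
\item A \emph{slit} is a compact subset of $V\setminus C$ which, in some chart with values in $\R^l\times\R^J_{\geq0}$, is convex and meets $\R^l\times\{0\}$. In particular, points of $V\setminus C$ are slits.
\end{enumerate}
\end{definition}

Pushes preserve movability. So does replacing $V$ by an open neighborhood $U$ of $W$: a component of a stratum of $U\setminus C$ that lies in $W$ is open and closed in the corresponding stratum of $V\setminus C$. The phrase \emph{after shrinking} will mean that $W$ is replaced by its image under a push, and $V$ by an open neighborhood of this image. By shrinking we can always assume that given smooth data are defined on a compact set containing $V$, so that estimates are uniform.

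\begin{lemma}\label{lem:push}
Let $W$ be movable and $U$ an open neighborhood of $W$. Let $D_1,\dots,D_q$ be disjoint compact sets, each of which is disjoint from $W$ or is a slit contained in $U$. Then some push maps $W$ into $U\setminus\bigcup_jD_j$.
\end{lemma}
\begin{proof}
Replace $V$ by $U$ minus those $D_j$ that miss $W$. The remaining $D_j$ are slits. Choose $p_j\in D_j\cap(\R^l\times\{0\})$ in the respective charts.

In a connected manifold, any finite set can be moved into any nonempty open set by compactly supported flows. Apply this in each component of a stratum of $V\setminus C$ that contains some $p_j$, with the complement of $W$ as the open set. Extend the vector fields to $V$ so that they are tangent to the faces and vanish at the chosen points of the other components. Inverting the result gives a push $\varphi$ with $p_j\notin\varphi(W)$ for all $j$.

The field $x-p_j$ in the $j$-th chart is tangent to the faces. Multiply these fields by cutoff functions that equal one on $D_j$ and have disjoint compact supports in $V\setminus C$. Let $\varphi_s$ be the flow of their sum. By convexity, $\varphi_{-s}$ contracts $D_j$ to $p_j$ as $s\to\infty$. Hence $\varphi_s(\varphi(W))$ misses all $D_j$ for large $s$.
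\end{proof}

Part (a) of the next lemma is a form of holonomic approximation \cite{EM}; see \cite{MT} for a related proof by one-dimensional oscillations. Part (b) is a form of the directed embedding and compression theorems \cite{Gr,RS}.

\begin{lemma}\label{lem:approx}
Let $W$ be movable and $\eta>0$.
\begin{enumerate}[(a)]
\item Let $\omega$ be a $1$-form that vanishes near $C$. After shrinking, there is a function $\sigma$ that vanishes outside $\supp\omega$ and satisfies $|\sigma|+|d\sigma-\omega|<\eta$.
\item Let $\iota:V\to\R^n$, $n\geq2$, be an embedding and $X$ a vector field on $V$. Let $\xi_s:V\to\R^n\setminus\{0\}$ be a homotopy that is stationary near $C$, with $\xi_0=d\iota(X)$. After shrinking, $\iota$ is isotopic to an embedding $\iota'$ with $\iota'=\iota$ near $C$ and $|\iota'-\iota|+|d\iota'(X)-\xi_1|<\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a function $x$ on $V$ \emph{good} if the critical points of its restrictions to the strata form a closed discrete set. By Sard's theorem, almost every linear function is good on a submanifold with faces of a Euclidean space.

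(a) Embedding $V$ in a Euclidean space, we write $\omega$ as a finite sum of forms $c\,dx$ with $x$ good and $\supp c\subseteq\supp\omega$. We treat these one after the other, so let $\omega=c\,dx$.

By Lemma~\ref{lem:push} we may assume that $W$ has a relatively compact neighborhood $U$ such that $\overline U\cap\supp c$ contains none of the above critical points. Around each point of this set there is a chart in which $x$ is the first coordinate of $\R^l$. Cover the set by the interiors of closed coordinate boxes $B_1,\dots,B_q\subseteq V\setminus C$ around such points, each of which misses $W$ or lies in $U$. Choose functions $\gamma_j$ supported in $B_j$ with $\sum_j\gamma_j=1$ on $\overline U\cap\supp c$. With $\{\cdot\}$ denoting the fractional part, put
\begin{equation}\label{eq:saw}
\sigma=\frac cN\sum_{j=1}^q\gamma_j\,\Big\{Nx+\frac jq\Big\}.
\end{equation}
This function is smooth outside the finitely many sets $B_j\cap\{Nx+j/q=z\}$, $z\in\Z$. Those that are nonempty are slits, and they are disjoint because they lie on different levels of $x$. On their complement in $U$ we have $\sigma=O(1/N)$ and $d\sigma=c\,dx+O(1/N)$. Choose $N$ large and apply Lemma~\ref{lem:push}.

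(b) Choose traceless matrices $Z_s$ with $Z_s\xi_s=\partial_s\xi_s$ and $Z_s=0$ near $C$. The solution of $\partial_sA_s=Z_sA_s$, $A_0=\id$, is a homotopy $A_s:V\to SL_n(\R)$ with $A_1\xi_0=\xi_1$. The traceless matrices have a basis of elements $w\otimes\ell$, where $w$ is a unit vector and $\ell$ a linear form with $\ell(w)=0$. Products of the corresponding shears give coordinates near the identity of $SL_n(\R)$. By subdividing the homotopy, we can thus write $A_1$ as a finite product of shears $\id+c\,w\otimes\ell$, with functions $c$ that vanish near $C$.

It suffices to treat one factor. So we look for an embedding that is isotopic and arbitrarily close to $\iota$, equals $\iota$ near $C$, and has derivative arbitrarily close to $(\id+c\,w\otimes\ell)\,d\iota$. Perturb $(w,\ell)$ slightly, keeping $\ell(w)=0$, so that $x=\ell\circ\iota$ is good. Take $\sigma$ from \eqref{eq:saw} and put $\iota_s=\iota+s\sigma w$ for $s\in[0,1]$. On $U$ minus the slits, $\iota_s=\iota+O(1/N)$ and
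\[
d\iota_s=(\id+sc\,w\otimes\ell)\,d\iota+O(1/N),
\]
so $\iota_s$ is an immersion. If $\iota_s(p)=\iota_s(p')$, then applying $\ell$ gives $x(p)=x(p')$. Therefore
\[
|\iota(p)-\iota(p')|\leq|\sigma(p)-\sigma(p')|\leq\frac1N\sum_j|(c\gamma_j)(p)-(c\gamma_j)(p')|\leq\frac LN|\iota(p)-\iota(p')|
\]
with $L$ independent of $N$. For $N>L$ this forces $p=p'$. After shrinking, $\iota_s$ is the required isotopy.
\end{proof}

\begin{lemma}\label{lem:imm}
Let $W$ be movable, $d\in\{0,1\}$ and $\dim V=k-1+d$. Let $b=(a,\tau):V\to\Delta\times\R^d$ be neat, and let
\[
\Lambda:TV\oplus\R^r\to E_0\oplus\R^d\oplus\R^r\qquad(r\geq0)
\]
be a fiberwise isomorphism that equals $db\oplus\id$ near $C$. After shrinking, there is a neat immersion $b':V\to\Delta\times\R^d$ with $b'=b$ near $C$. Moreover, $db'\oplus\id$ is homotopic to $\Lambda$ through fiberwise isomorphisms, by a homotopy that is stationary near $C$.
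\end{lemma}
\begin{proof}
For $J\subsetneq[k]$, let $\pi_J$ be the projection of the target of $\Lambda$ onto the coordinates $(\alpha_i)_{i\in J}$ and the summand $\R^r$. Choose a homotopy $\Lambda_s$ of fiberwise linear maps from $\Lambda$ to $db\oplus\id$, stationary near $C$. At each $p$, the map $\pi_{J(p)}\Lambda_s$ is onto for $s=0$, and by neatness also for $s=1$. The non-surjective linear maps $\R^{\dim V+r}\to\R^{|J|+r}$ have codimension $\dim V-|J|+1$, which is the dimension of $\bigcap_{i\in J}\partial_iV\times[0,1]$. For a generic homotopy, surjectivity thus fails only over a closed discrete subset of $V\setminus C$. By Lemma~\ref{lem:push}, it fails nowhere after shrinking.

Next choose endomorphisms $Z_s$ of $TV\oplus\R^r$, vanishing near $C$, with
\[
\pi_{J(p)}\Lambda_sZ_s=\pi_{J(p)}\partial_s\Lambda_s\quad\text{at every }p .
\]
This is possible locally, because $J(p')\subseteq J(p)$ for $p'$ near $p$, and then globally by a partition of unity. The solution of $\partial_s\Lambda_s'=\Lambda_s'Z_s$, $\Lambda_0'=\Lambda$, consists of isomorphisms. By uniqueness for linear differential equations, $\pi_{J(p)}\Lambda_s'=\pi_{J(p)}\Lambda_s$. So $\Lambda_1'$ is block triangular, with diagonal blocks $\id$ and an isomorphism $(\lambda,\mu):TV\to E_0\oplus\R^d$ such that $\lambda_i=da_i$ at the points of $\partial_iV$.

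Hence $\lambda_i=da_i+a_i\omega_i$ with smooth forms $\omega_i$ that vanish near $C$, and $\sum_ia_i\omega_i=0$. Lemma~\ref{lem:approx}(a) provides arbitrarily small functions $\sigma_i$ with $d\sigma_i$ arbitrarily close to $\omega_i$. If $d=1$, it also provides $\sigma$ with $d\sigma$ close to $\mu-d\tau$. Put
\[
u_i=\frac{a_i\exp(\sigma_i)}{\sum_ja_j\exp(\sigma_j)},\qquad b'=(u,\tau+\sigma).
\]
Then $b'$ is neat, equals $b$ near $C$, and $db'$ is arbitrarily close to $(\lambda,\mu)$. This gives both assertions.
\end{proof}

\subsection{From immersions to objective functions}\label{sec:objectives}

Let $Y$ be a manifold without boundary and $(u,t):Y\to E\times\R$ a local diffeomorphism. In the local coordinates $(u,t)$ we write $X=\partial/\partial t$, and $\nabla w\in E_0\subseteq\R^k$ for the gradient with respect to $u$. We call $w$ \emph{admissible} if $(\nabla w)_i=u_iw_i$ for all $i$, with smooth functions $w_i$. Smooth functions of finitely many admissible functions are admissible, and so is $t$.

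A \emph{box} around $p\in Y$ is a neighborhood that $(u,t)$ maps diffeomorphically onto the product of a closed ball centered at $u(p)$ and a compact interval. We require that $u_i\neq0$ on the box whenever $u_i(p)\neq0$. A bump function on a box that depends only on $|u-u(p)|^2$ and $t$ is admissible. Consequently, cutoff functions and partitions of unity on compact sets can be chosen admissible.

The first part of the following lemma is classical, cf.\ \cite[Theorem 6.4.1]{DH}.

\begin{lemma}\label{lem:T}
Let $K\subseteq Y$ be compact. There is a linear operator $T$ on $C^\infty(Y)$ with $X(Tw)=w$ on $K$ and the following property. If $w$ is admissible and $m:\R\to\R$ is $1$-periodic with mean zero, then $\psi=T(w\,m(Nt))$ is admissible, and $\psi,\psi_1,\dots,\psi_k$ are uniformly $O(1/N)$.
\end{lemma}
\begin{proof}
Since $Xt=1$, the forward orbit of each $p\in K$ leaves $K$. So $p$ lies in a coordinate cylinder $D\times(t_0,t_1)$ whose upper end $D\times[t_1-\delta,t_1)$ misses $K$. Cover $K$ by finitely many such cylinders, and choose admissible functions $\gamma$, compactly supported in them, with sum one on $K$. Let $Tw$ be the sum of the functions
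\[
\beta(t)\int_{t_0}^t(\gamma w)(u,s)\,ds,
\]
extended by zero, where $\beta=1$ for $t\leq t_1-\delta$ and $\beta=0$ near $t_1$. Then $X(Tw)=w$ on $K$. For the second claim, differentiate under the integral and take out the factor $u_i$. One integration by parts in $s$ gives the bounds.
\end{proof}

The next lemma generalizes the example from the introduction. Here the fibers of $u$ may have any dimension.

\begin{lemma}\label{lem:lin}
Let $Y$ be a manifold without boundary, $u:Y\to E$ a submersion and $\kappa>0$. Let $g,\zeta:Y\to\R$ satisfy:
\begin{enumerate}[(i)]
\item On the manifold with faces $u^{-1}(\Delta)$, the section $dg|_{\ker du}$ is transverse to zero on every stratum, and its zero set $S$ is compact.
\item $\zeta$ is locally a function of $u$, and $\tilde u=u+\frac1{2\kappa}\nabla\zeta$ satisfies $\tilde u_i=h_iu_i$ with smooth functions $h_i>0$.
\end{enumerate}
Let $Y'$ be a relatively compact open neighborhood of $S$. Then, for all small $\eps>0$, the objectives
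\[
f_i=\kappa|u-e_i|^2+\zeta+\eps g
\]
on $Y'$ realize a hierarchy isotopic to $S$, where $\partial_iS=S\cap\{u_i=0\}$.
\end{lemma}
\begin{proof}
The differences $f_i-f_k=2\kappa(u_k-u_i)$ have independent differentials, which gives (R1). Fix a complement of $\ker du$, and let $\nabla g\in E_0$ represent the restriction of $dg$ to it. For $\eps>0$, the section $\sum_i\alpha_i\,df_i$ agrees, up to a bundle isomorphism, with
\[
H_\eps(p,\alpha)=\big(2\kappa(\tilde u-\alpha)+\eps\nabla g,\ dg|_{\ker du}\big).
\]
By (ii), the zero set of $H_0$ is the graph of $\tilde u$ over $S$, with the correct faces. Transversality of $H_0$ on $Y\times\Delta^I$ means that $\big((\tilde u_j)_{j\notin I},\,dg|_{\ker du}\big)$ has a surjective derivative at its zeros in $S$. This follows from (i) and (ii). For small $\eps$, the zeros of $H_\eps$ in $\overline{Y'}\times\Delta$ are close to those of $H_0$ and hence transverse as well. On each zero set, $\alpha$ is a smooth function of $p$. Now Lemma~\ref{lem:cont} applies.
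\end{proof}

\subsection{The classification}

The normal bundle of $S$ need not have a nowhere vanishing section. In the following construction we therefore use a normal field only over contractible sets.

\begin{lemma}\label{lem:germ}
Let $n\geq k$. Every stably parallelizable hierarchy $S\subseteq\R^n$ is realized by a problem defined on an open neighborhood of $S$.
\end{lemma}
\begin{proof}
Choose a point in every component of every stratum of $S$, and remove disjoint open coordinate balls around these points. The remainder is movable in $S$ relative to $\emptyset$. Apply Lemma~\ref{lem:imm} with $d=0$ and a stable trivialization of $TS$. We obtain a compact set $S_0\subseteq S$, whose complement is a disjoint union of contractible open sets, and a neat immersion $u^0$ into $\Delta$ defined near $S_0$. Cutting off the homotopy from the lemma gives a stable trivialization of $TS$ that equals $du^0\oplus\id$ near $S_0$. Choose a neat map $a:S\to\Delta$ with $a=u^0$ near $S_0$.

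Now apply Lemma~\ref{lem:imm} with $d=1$ to
\[
V=S\times\R,\qquad W=S\times\{0\},\qquad C=S_0\times\R,\qquad b(p,s)=(a(p),s).
\]
After composing with the push, we get a neat immersion $(u,t)$ near $S\times\{0\}$ which equals $(u^0(p),s)$ near $S_0\times\{0\}$. Lemma~\ref{lem:T}, used on a thickening, gives a function $\theta$ with $X\theta=2s$ near $S\times\{0\}$. Near $S_0\times\{0\}$ we have $X=\partial/\partial s$, and thus $\theta(p,s)=\theta(p,0)+s^2$.

Over $S\setminus S_0$ choose a unit normal field $\nu$, and write a normal vector at $p$ as $w=s\nu(p)+z$ with $z\perp\nu(p)$. For small $w$ define
\[
(\bar u,g)(p+w)=\begin{cases}\big(u(p,s),\ \theta(p,s)+|z|^2\big)&\text{for }p\in S\setminus S_0,\\[2pt]
\big(u^0(p),\ \theta(p,0)+|w|^2\big)&\text{for $p$ near }S_0.\end{cases}
\]
The formulas agree on the overlap. The map $\bar u$ is a neat submersion on the normal disc bundle of $S$. The derivative of $g$ along its fibers is $(2s,2z)$ in the first case and $2w$ in the second. It vanishes exactly on $S$, transversally on every stratum. Extend $\bar u$ and $g$ to an open neighborhood of $S$ in $\R^n$, so small that $\bar u$ is a submersion and $\bar u^{-1}(\Delta)$ lies in the disc bundle. Lemma~\ref{lem:lin} with $\zeta=0$, followed by an ambient isotopy, gives the claim.
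\end{proof}

By Alexander duality, $\R^n\setminus S$ is connected if $n>k$. For $n=k$ it is connected if and only if every component of $S$ has nonempty boundary.

\begin{theorem}\label{thm:A}
Let $n\geq k$, and let $S\subseteq\R^n$ be a hierarchy with connected complement. Then $S$ is realized by a problem $f:\R^n\to\R^k$ if and only if $S$ is stably parallelizable. In particular, for $n>k$, the compact Pareto critical sets of regular problems are exactly the stably parallelizable hierarchies.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:nec}. Conversely, let $f^0$ be the problem from Lemma~\ref{lem:germ}, and let $\chi$ be a cutoff function with compact support in its domain and $\chi=1$ near $S$. Using a partition of unity and a generic extension, choose a vector field $\xi$ on $\R^n\setminus S$ with isolated zeros and with $df_i^0(\xi)>0$ on $\supp\chi\setminus S$ for all $i$. The forms
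\[
\omega_i=\chi\,df^0_i+(1-\chi)\langle\xi,\cdot\rangle
\]
equal $d(\chi f_i^0)$ near $S$, and $\omega_i(\xi)>0$ wherever $\xi\neq0$.

Let $B$ be an open ball containing $S$. Since $\R^n\setminus S$ is connected, $W=\overline B$ is movable in $V=\R^n$ relative to $C=S$. After shrinking, $\xi$ has no zeros. Apply Lemma~\ref{lem:approx}(a) to each form $\omega_i-d(\chi f_i^0)$, and add the resulting function to $\chi f_i^0$. We obtain a push $\varphi$ and functions $f_i$ on $\varphi(B)$ that equal $f^0_i$ near $S$. On the support of $\omega_i-d(\chi f_i^0)$, the function $\omega_i(\xi)$ is bounded away from zero, and outside of it $df_i=\omega_i$. So for a sufficiently good approximation, $df_i(\xi)>0$ on $\varphi(B)\setminus S$. Hence $f$ realizes $S$ on $\varphi(B)$. Finally, compose $f$ with a diffeomorphism $\R^n\to\varphi(B)$ that is the identity near $S$.
\end{proof}

The range $n>k$ in the last statement cannot be extended to $n\geq k$.

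\begin{example}\label{ex:sharp}
Let $n=k$, and let $S$ be the union of the unit sphere $\Sph^{k-1}$ and a small flat copy of $\Delta$ inside it. This hierarchy is stably parallelizable. Suppose that $f$ realizes it. On the sphere all multipliers are positive, so by (R1) the vectors $\nabla f_1,\dots,\nabla f_{k-1}$ are independent there. Since $f_1$ has exactly one critical point in the ball, and this is nondegenerate, the map $h=\nabla f_1/|\nabla f_1|:\Sph^{k-1}\to\Sph^{k-1}$ has degree $\pm1$. The gradients of $f_2,\dots,f_{k-1}$ give $k-2$ independent sections of the orientable bundle $h^*T\Sph^{k-1}$, which is therefore trivial. As $h$ is a homotopy equivalence, $\Sph^{k-1}$ is parallelizable. By \cite{BM}, this requires $k\in\{2,4,8\}$. For all other $k$, the hierarchy $S$ cannot be realized.
\end{example}

\section{Prescribing the Pareto critical set with coercive objectives}\label{sec:coercive}

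The last step in the proof of Theorem~\ref{thm:A} gives no control at infinity. For coercive objectives we start instead from paraboloids, whose Pareto critical set is a simplex, and move this simplex to $S$ through a cobordism.

In Sections~\ref{sec:cob} and~\ref{sec:stair} we assume that $n\geq\max\{k,3\}$ and that $S\subseteq\R^n$ is a stably parallelizable hierarchy with connected complement, a nowhere vanishing normal field $\nu$, and an orientation of degree one. We write $\R^n=E\times\R^{n-k+1}$ with coordinates $(v,y)$, and we identify $E\times\R$ with the subspace on which all coordinates of $y$ except $y_1$ vanish.

\subsection{A cobordism to the simplex}\label{sec:cob}

\begin{lemma}\label{lem:cob}
After moving $S$ by an affine isomorphism and an isotopy, there are a $k$-dimensional submanifold with faces $V\subseteq\R^n$, a neat immersion $(u,t):V\to\Delta\times\R$ and a function $\rho:V\to\R$ such that:
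\begin{enumerate}[(i)]
\item $t^2=|y|^2$ and $\{t=0\}=\Delta\times\{0\}$. The set $\{t<1/2\}$ lies in $E\times\R$, and $(u,t)=(v,y_1)$ on it.
\item $\rho$ is transverse to zero on every stratum, $S=\{\rho=0\}$ with $\partial_iS=S\cap\partial_iV$, and $\rho<0$ on $\{t\leq0\}$.
\item $W=\{t\geq0,\ \rho\leq0\}$ is compact and movable relative to $\{t\leq0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: A wedge over $S$.} Extend $\nu$, the orientation and a neat map $a:S\to\Delta$ to a small stably parallelizable thickening $\hat S$ with $a^{-1}(\Delta)=S$. Embed $\hat S\times(-2,2)$ by $(p,s)\mapsto p+\delta s\nu(p)$ with small $\delta>0$. If $n=k$, choose the sign of $\nu$ on each component so that this preserves orientation. Let
\[
V=\{a_1\geq0,\ \dots,\ a_{k-1}\geq0,\ a_k-s\geq0\},\qquad\rho=-s,\qquad W=V\cap\{\rho\leq0\},
\]
where $\partial_iV$ is given by equality in the $i$-th inequality. Then $W$ is compact and deformation retracts to $S=\{\rho=0\}$, and $\rho$ is transverse to zero on the strata. The points in all $k$ faces are the points $(p,1)$ with $p\in S^{\{k\}}$. We call them \emph{tips} and give them the signs of these vertices, which add up to one.

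\emph{Step 2: Attaching bands.} Let $p\neq p'$ be points with $\rho<0$ and $J(p)=J(p')=J\neq\emptyset$. Deleting small coordinate balls around them exposes two copies of
\[
L=\Sph^{k-1}\cap\big(\R^{k-|J|}\times\R^J_{\geq0}\big).
\]
We join these by a band $L\times[0,1]$ that matches faces and orientations, and extend $\rho$ by negative values. If $J\neq[k]$, orientations can always be matched, using a reflection of $\R^{k-|J|}$. For two tips this is possible if their signs are opposite.

Since $L$ lies in a hemisphere, the band is part of a $1$-handle $D^{k-1}\times[0,1]$. So it can be embedded along an arc in the complement of $W$, provided that the normal $(k-1)$-frames at the ends of the arc can be joined. This is automatic for $n>k$, and for $n=k$ it is the condition on orientations. Up to homotopy, a band adds a $1$-cell to $W$. As $n\geq3$, Alexander duality shows that the complement of $W$ is connected initially and after each such operation.

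First join the tips in pairs of opposite sign until one is left. Next, for $J\neq[k]$, call a component of $W_J=W\cap\bigcap_{i\in J}\partial_iV$ \emph{bad} if it misses $S$. There is none for $J=\emptyset$. Since $S$ has vertices of every type, each $W_J$ has a component that meets $S$. If $W_J$ also has a bad one, join the two by a band at points with $J(p)=J(p')=J$. This merges them. (If $W_J$ is one-dimensional, the bad component is a circle, because only one tip is left.) The only other sets affected are the $W_{J'}$ with $J'\subsetneq J$. They have dimension at least two, so none of their components is split. After finitely many steps there are no bad components.

Finally, translate everything into $\{y_1>3\}$ and add the piece $B=\Delta\times(-1,2]\subseteq E\times\R$. Delete a ball around the last tip, and join the exposed copy of $L\cong\Delta$ to $\Delta\times\{2\}$ by a band in $\{y_1\geq2\}$. If $n=k$ and the orientations do not match, first apply a reflection to the part containing $S$. Extend $\rho$ by negative values and put $W=\{y_1\geq0,\ \rho\leq0\}$ and $C=\{y_1\leq1\}$. Replace $V$ by a neighborhood of $W\cup B$ that is embedded. As there are no bad components and $\rho$ changes sign along $S$ on every stratum, $W$ is movable relative to $C$.

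\emph{Step 3: The immersion.} There are no tips left, so there is a neat map $b:V\to\Delta\times\R$ with $b=(v,y_1)$ near $C$. If $n=k$, let $\Lambda$ be the standard trivialization of $T\R^n$. If $n>k$, take a stable trivialization of the wedge that induces its orientation. It extends over the bands and $B$, since these are attached along contractible sets with matching orientations. As $B$ is contractible, we may normalize it to a trivialization $\Lambda$ that equals $db\oplus\id$ near $C$. Lemma~\ref{lem:imm} gives a neat immersion $(u,t')$. Here and below, $\rho$ and $S$ are moved along with $W$ by every push.

Let $X$ be the field with $du(X)=0$ and $dt'(X)=1$. As a map to $\R^n\setminus\{0\}$, it is homotopic to the constant $\partial/\partial y_1$ by a homotopy that is stationary near $C$. For $n=k$ this follows from the last assertion of Lemma~\ref{lem:imm}. For $n>k$, a generic homotopy in $\R^n$ has only isolated zeros, and we remove them by shrinking. By Lemma~\ref{lem:approx}(b) we may thus re-embed $V$ so that $X$ is arbitrarily close to $\partial/\partial y_1$ and $y_1>1/2$ outside $C$. Then $X|y|>0$ outside $C$. Put $t=y_1$ on $C$ and $t=|y|$ elsewhere. Then $(u,t)$ is a neat immersion, and (i) and (ii) hold. Every component of a stratum of $\{t>0\}$ meets $V\setminus C$, which gives (iii).
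\end{proof}

\subsection{A staircase function}\label{sec:stair}

Replacing $V$ by a smaller neighborhood of $W$, we choose a thickening $Y$ of $V$ and extend $(u,t)$ to a local diffeomorphism $Y\to E\times\R$. We can arrange that $V=u^{-1}(\Delta)$ and $t^2=|y|^2$, and that the part $\{t<1/3\}$ lies in $E\times\R$ with $(u,t)=(v,y_1)$. We use the notation of Section~\ref{sec:objectives}.

The objectives $\kappa|u-e_i|^2+t^2$ on $Y$ realize $\Delta\times\{0\}$. To extend them to $\R^n$ we will need a small $\kappa$. If $t^2$ is replaced by a function $G$, the conditions for Pareto criticality become
\begin{equation}\label{eq:KKT}
XG=0,\qquad u+\frac1{2\kappa}\nabla G\in\Delta .
\end{equation}
So we want $G$ to have a very small derivative near $S$, and yet to stay close to $t^2$. This is achieved by a staircase whose steps are disjoint slits, between which $W$ can be threaded.

\begin{lemma}\label{lem:stair}
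Let $K$ be a compact neighborhood of $W$ in $Y$, and let $\kappa,\eta>0$. There is a function $G$ on $Y$ such that $G-t^2$ is supported in the interior of $K$, $|G-t^2|<\eta$, and the objectives $\kappa|u-e_i|^2+G$ realize a hierarchy isotopic to $S$.
\end{lemma}
\begin{proof}
Let $U$ be an open neighborhood of $W$ in $Y$ whose closure lies in the interior of $K$. Cover $\overline U$ by the interiors of boxes $B_1,\dots,B_q$ in the interior of $K$, each of which misses $W$ or lies in $U$. Choose admissible functions $\gamma_j\geq0$ supported in $B_j$, with $\sum_j\gamma_j\leq1$ and equality on $U$. Choose an admissible cutoff function $\chi$, supported in the interior of $K$, that equals one on an open set $\Omega\supseteq\bigcup_jB_j$. Finally, choose disjoint closed intervals $L_j\subseteq(0,1)$ and $1$-periodic functions $m_j\geq0$ with mean one and support in $L_j+\Z$. With $T$ from Lemma~\ref{lem:T}, put
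\[
\zeta=t^2+\chi\sum_{j=1}^qT\big(2t\gamma_j\,(m_j(Nt)-1)\big).
\]
By that lemma, $\zeta=t^2+O(1/N)$, and $\tilde u=u+\frac1{2\kappa}\nabla\zeta$ satisfies $\tilde u_i=h_iu_i$ with smooth $h_i=1+O(1/N)$. On $\Omega$ we have
\begin{equation}\label{eq:stair}
X\zeta=2t\Big(1-\sum_j\gamma_j+\sum_j\gamma_jm_j(Nt)\Big),
\end{equation}
where the bracket is nonnegative. On $K\setminus\Omega$ we have $X\zeta=2t+O(1/N)$, and $t$ has no zero on the compact set $(V\cap K)\setminus\Omega$. So we can fix $N$ such that $|\zeta-t^2|<\eta/2$, all $h_i$ are positive, and $X\zeta\neq0$ on $(V\cap K)\setminus\Omega$.

The \emph{steps} $B_j\cap\{Nt\in L_j+z\}$, $z\in\Z$, are compact and pairwise disjoint, and only finitely many are nonempty. A step that meets $W$ lies in $U\cap\{t>0\}$, and its intersection with $V$ is a slit in the coordinates $(u,t)$. By Lemma~\ref{lem:push}, we can push $W$ in $V$, relative to $\{t\leq0\}$, into the open set
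\[
Y_0=U\setminus(\text{union of the steps}).
\]
Move $S$ and $\rho$ along with $W$, keep their names, and extend $\rho$ smoothly to $Y$. By \eqref{eq:stair}, $X\zeta=0$ on $Y_0$, so $\zeta$ is locally a function of $u$ there. Now let
\[
G=\zeta+\eps\chi\,T\rho,\qquad\text{so that}\qquad XG=X\zeta+\eps\rho\ \text{ on }\Omega .
\]
Fix a relatively compact open neighborhood $Y'$ of $S$ in $Y_0$. Lemma~\ref{lem:lin} applies on $Y_0$ with $g=T\rho$. So for small $\eps$, the objectives realize an isotopic copy of $S$ on $Y'$, and $|G-t^2|<\eta$.

It remains to exclude solutions of \eqref{eq:KKT} outside $Y'$. Outside $K$ they would satisfy $t=0$ and $u\in\Delta$, and hence lie in $W$, which is absurd. Suppose that there are solutions in $K\setminus Y'$ for a sequence $\eps\to0$, and let $p$ be a limit point. Then $\tilde u(p)\in\Delta$ and $X\zeta(p)=0$. Hence $p\in V\cap\Omega$. Also $\rho(p)\neq0$, because $p\notin S$. There are three cases.
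\begin{itemize}
\item If $\rho(p)>0$, then $t(p)>0$, and $X\zeta\geq0$ near $p$ by \eqref{eq:stair}.
\item If $\rho(p)<0$ and $t(p)<0$, then $X\zeta\leq0$ near $p$ by \eqref{eq:stair}.
\item If $\rho(p)<0$ and $t(p)\geq0$, then $p\in W\subseteq Y_0$, and $X\zeta=0$ near $p$.
\end{itemize}
In each case $X\zeta+\eps\rho$ has no zero on a neighborhood of $p$ that is independent of $\eps>0$. This is a contradiction.
\end{proof}

\subsection{The classification for coercive problems}

\begin{theorem}\label{thm:B}
Let $n\geq\max\{k,3\}$, and let $S\subseteq\R^n$ be a hierarchy with connected complement and a nowhere vanishing normal field. Then $S$ is realized by a coercive problem if and only if it is stably parallelizable and has an orientation of degree one. In this case the objectives can be chosen to agree with strongly convex quadratic functions outside a compact set.
\end{theorem}
\begin{proof}
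Necessity is Lemma~\ref{lem:nec}. For the converse, take $Y$ and $K$ as in Section~\ref{sec:stair}. We first choose tubular coordinates $(p,z)$ near $K$, with $p\in Y$ and $z$ normal to $Y$, in which
\begin{equation}\label{eq:tube}
|y|^2=t(p)^2+|z|^2 .
\end{equation}
On the flat part $\{t<1/3\}$, the map $(p,z)\mapsto p+z$ has this property. Where $t>0$, we have $X|y|^2\neq0$. So the implicit function theorem gives a unique small $\lambda(p,z)$ for which the point $p+z+\lambda(p,z)X(p)$ satisfies \eqref{eq:tube}. The function $\lambda$ vanishes for $z=0$ and on the flat part. Hence we obtain coordinates for $p$ near $K$ and $|z|<2\delta$, for some $\delta>0$. (If $n=k$, there is no variable $z$.)

Using a cutoff function, choose $\bar u:\R^n\to E$ with $\bar u=u(p)$ for $p\in K$ and $|z|\leq\delta$, and with $\bar u=v$ on $\{|y|<1/4\}$ and outside a compact set. The requirements are compatible, because $|y|<1/4$ forces $p$ into the flat part. Put
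\[
f_i^0=|y|^2+\kappa|\bar u-e_i|^2 .
\]
The function $\langle y,\nabla_y|\bar u-e_i|^2\rangle$ is bounded and vanishes for $|y|<1/4$. So we can fix $\kappa>0$ such that $\langle y,\nabla_yf^0_i\rangle>0$ for all $i$ and all $y\neq0$. Then the Pareto critical set of $f^0$ is $\Delta\times\{0\}$.

Choose $\beta:\R\to[0,1]$ with $\beta=1$ near $0$ and $\beta=0$ on $[\delta^2/2,\infty)$. Take $G$ from Lemma~\ref{lem:stair} with $\eta\max|\beta'|<1$, and define
\[
f_i=f_i^0+\beta(|z|^2)\big(G(p)-t(p)^2\big).
\]
The added term has compact support in the open tube where $p$ is interior to $K$ and $|z|<\delta$. This tube contains $\Delta\times\{0\}$, so $f$ has no Pareto critical points outside of it. Inside, \eqref{eq:tube} gives
\[
f_i=\kappa|u(p)-e_i|^2+t(p)^2+|z|^2+\beta(|z|^2)\big(G(p)-t(p)^2\big).
\]
For $z\neq0$, all $f_i$ have the positive radial derivative $2|z|\big(1+\beta'(|z|^2)(G-t^2)\big)$, so these points are not Pareto critical. Near $z=0$ we have $f_i=\kappa|u-e_i|^2+G+|z|^2$. The common term $|z|^2$ affects neither the sets $P^I$ nor regularity. By Lemma~\ref{lem:stair}, $f$ realizes a hierarchy isotopic to $S$. Outside a compact set, $f_i=\kappa|v-e_i|^2+|y|^2$. Undoing the isotopies and the affine map from Lemma~\ref{lem:cob} completes the proof.
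\end{proof}

\begin{corollary}\label{cor:range}
Let $S\subseteq\R^n$ be a hierarchy. Assume that $n\geq\max\{k+1,2k-2\}$, or that $n=k\geq3$ and every component of $S$ has nonempty boundary. Then $S$ is realized by a coercive problem if and only if it is stably parallelizable and has an orientation of degree one.
\end{corollary}
\begin{proof}
We have to find a normal field on an oriented $S$. This is clear for hypersurfaces, and by general position for $n>2k-2$. For $n=2k-2$, the only obstruction is the Euler class of the normal bundle in $H^{k-1}(S;\Z)$. The group vanishes for components with boundary. The class vanishes for closed oriented submanifolds of $\R^n$ \cite[\S11]{MS}.
\end{proof}

\begin{corollary}\label{cor:poly}
If $S$ satisfies the assumptions and the conditions of Theorem~\ref{thm:B}, then a hierarchy isotopic to $S$ is realized by coercive polynomials on $\R^n$.
\end{corollary}
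\begin{proof}
Let $f$ be as in the theorem, and choose $R$ with $\langle x,\nabla f_i\rangle>0$ for $|x|\geq R$. Approximate $f_i$ in $C^2$ on $\{|x|\leq3R\}$ by a polynomial, and add $(|x|/2R)^{2N}$ with $N$ large. The result $\tilde f_i$ is coercive, satisfies $\langle x,\nabla\tilde f_i\rangle>0$ for $|x|\geq R$, and is arbitrarily $C^2$-close to $f_i$ on $\{|x|\leq R\}$. So all problems on the segment from $f$ to $\tilde f$ are regular, with Pareto critical sets in this ball. Apply Lemma~\ref{lem:cont}.
\end{proof}

\subsection{Examples}

\begin{example}
Let $k=2$ and $n=3$. Let $S$ be the disjoint union of an arbitrary link and an arc with one vertex of each type. By Corollary~\ref{cor:range}, $S$ is the Pareto critical set of two coercive functions, neither of which has a critical point other than its minimizer. A continuation method that follows $P$ from the minimizers finds only the arc.
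\end{example}

\begin{example}
Let $k=n=3$, and let $S$ be a Seifert surface of a knot, that is, a compact connected orientable surface bounded by it. Divide the knot into three arcs $\partial_1S,\partial_2S,\partial_3S$. There is one vertex of each type, so $S$ has an orientation of degree one. Hence $S$ is the Pareto critical set of three coercive functions with one critical point each, and the critical sets of the three bi-objective subproblems form the knot. By Corollary~\ref{cor:poly}, every isotopy class of such surfaces occurs for polynomials. Adding handles to $S$ changes $P$ but none of the sets $P^I$ with $I\neq[3]$. In contrast, by Lemma~\ref{lem:nec}, a M\"obius strip is never the Pareto critical set of a regular problem.
\end{example}

\begin{example}
Let $k=3$, $n\geq3$, and let $S$ be a flat convex nonagon whose sides are labelled $1,2,3,1,2,3,1,2,3$. It can be realized by Theorem~\ref{thm:A}. Its degree is $\pm3$, so it cannot be realized by coercive objectives. Yet each face consists of three arcs with ends of different types, and these can be oriented to have degree one. So each face on its own is the Pareto critical set of a regular coercive problem with two objectives.
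\end{example}

\section{Conclusion and outlook}\label{sec:conclusion}

\subsection{Conclusion}

For regular problems with more variables than objectives and compact Pareto critical set, the hierarchical structure is subject to exactly one further law, namely stable parallelizability. For up to four objectives this just means orientability. The same is true for $n=k$ and non-separating sets. In the cases covered by Theorem~\ref{thm:B}, coercivity adds only the Euler characteristic identity for the critical points of a single objective. These results also describe what the solution sets of the subproblems reveal about $P$. Within the stated ranges, every hierarchy that has the given faces and satisfies these conditions is possible.

\subsection{Outlook}

We have not removed the normal field from Theorem~\ref{thm:B} for $k+1\leq n\leq2k-3$. It is needed for the wedge in Lemma~\ref{lem:cob}, and we know of no obstruction in its absence. We have also not treated coercive problems with $n=k=2$, separating hierarchies for $n=k$, or the case $n=k-1$. Example~\ref{ex:sharp} shows that separating hierarchies require new conditions. For $n<k-1$, condition (R1) cannot hold at any Pareto critical point, and a different class of sets is needed. Finally, our results concern critical points only. It would be of interest to know how far the Pareto optimal part of $P$ can be prescribed as well.

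\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{BM} R.~Bott and J.~Milnor. On the parallelizability of the spheres. \emph{Bull. Amer. Math. Soc.} 64, 1958.

\bibitem{BST} F.~Bourgeois, J.~M. Sabloff and L.~Traynor. Lagrangian cobordisms via generating families: constructions and geography. arXiv:1409.3152, 2014.

\bibitem{dM} W.~de~Melo. On the structure of the Pareto set of generic mappings. \emph{Bol. Soc. Brasil. Mat.} 7, 1976.

\bibitem{DH} J.~J. Duistermaat and L.~H\"ormander. Fourier integral operators II. \emph{Acta Math.} 128, 1972.

\bibitem{El} Y.~Eliashberg. Surgery of singularities of smooth mappings. \emph{Math. USSR Izv.} 6, 1972.

\bibitem{EM} Y.~Eliashberg and N.~Mishachev. \emph{Introduction to the $h$-Principle}. American Mathematical Society, 2002.

\bibitem{GP} B.~Gebken and S.~Peitz. Inverse multiobjective optimization: Inferring decision criteria from data. \emph{J. Global Optim.} 80, 2021. arXiv:1901.06141.

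\bibitem{GPD} B.~Gebken, S.~Peitz and M.~Dellnitz. On the hierarchical structure of Pareto critical sets. \emph{J. Global Optim.} 73, 2019. arXiv:1803.06864.

\bibitem{Gi} E.~Giroux. Formes g\'en\'eratrices d'immersions lagrangiennes dans un espace cotangent. In \emph{G\'eom\'etrie symplectique et m\'ecanique}, Lecture Notes in Math. 1416. Springer, 1990.

\bibitem{Gr} M.~Gromov. \emph{Partial Differential Relations}. Springer, 1986.

\bibitem{HHIKT} N.~Hamada, K.~Hayano, S.~Ichiki, Y.~Kabata and H.~Teramoto. Topology of Pareto sets of strongly convex problems. \emph{SIAM J. Optim.} 30, 2020. arXiv:1904.03615.

\bibitem{Hi} C.~Hillermeier. \emph{Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach}. Birkh\"auser, 2001.

\bibitem{LP} A.~Lovison and F.~Pecci. Hierarchical stratification of Pareto sets. arXiv:1407.1755, 2014.

\bibitem{MT} P.~Massot and M.~Theilli\`ere. Holonomic approximation through convex integration. Preprint, 2021.

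\bibitem{Mi} J.~Milnor. \emph{Morse Theory}. Princeton University Press, 1963.

\bibitem{MS} J.~Milnor and J.~Stasheff. \emph{Characteristic Classes}. Princeton University Press, 1974.

\bibitem{Ph} A.~Phillips. Submersions of open manifolds. \emph{Topology} 6, 1967.

\bibitem{RS} C.~Rourke and B.~Sanderson. The compression theorem I. \emph{Geom. Topol.} 5, 2001.

\bibitem{Sa} O.~Saeki. Constructing generic smooth maps of a manifold into a surface with prescribed singular loci. \emph{Ann. Inst. Fourier} 45, 1995.

\bibitem{Sm} S.~Smale. Global analysis and economics I: Pareto optimum and a generalization of Morse theory. In \emph{Dynamical Systems}, pages 531--544. Academic Press, 1973.

\end{thebibliography}

\end{document}
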